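\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Tight $\Theta(n\log(1/\epsilon))$ Randomized Bound for Cutting a Cake into Nearly Proportional Connected Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized Robertson-Webb protocols that give each of $n$ players a single interval worth at least $(1-\epsilon)/n$. For $1/n\le\epsilon\le 1/2$, we show that the optimal expected number of queries is $\Theta(n\log(1/\epsilon))$. The lower bound holds even if $\epsilon n$ players may be left out or $\epsilon n$ extra intervals may be used, and even if the protocol succeeds only with constant probability.
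\end{abstract}

\section{Introduction}

\subsection{Problem Description}
A cake $[0,1]$ is to be shared by $n$ players. Player $p$ values it by a private nonatomic probability measure $\mu_p$, which a protocol can inspect only through cut and evaluation queries. The protocol hands out pieces with disjoint interiors. The division is \emph{proportional} if every player values her piece at $1/n$ or more, and \emph{connected} if every piece is an interval.

A division with both properties takes $\Theta(n\log n)$ queries to find, even with randomization. We ask how much of this cost remains when the two requirements are loosened slightly.

\subsection{Previous Results}
We first review the known protocols. Even and Paz \cite{EvP} find a connected proportional division deterministically with $O(n\log n)$ queries. If evaluations are free, a linear number of cuts suffices. This was shown by Sgall and Woeginger \cite{SW} for shares of $(1-\epsilon)/n$ with $\epsilon$ fixed, and by Arndt, Im, Moseley and Pruhs \cite{AIMP} for exact shares. Counting all queries, Edmonds and Pruhs \cite{EP06} obtained a constant fraction of the proportional share with $O(n)$ expected queries. Shah \cite{Shah} recently obtained exact proportionality with $O(n)$ expected queries, using disconnected pieces with $O(n)$ intervals in total.

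On the negative side, Woeginger and Sgall \cite{WS} proved that deterministic connected proportional protocols need $\Omega(n\log n)$ queries. Br\^anzei, Paparas and Recker \cite{BPR} showed that this problem is equivalent to sorting with rank queries. Edmonds and Pruhs \cite{EP11} proved the deterministic bound for disconnected pieces and any constant fraction of the proportional share. The work closest to ours is that of Arndt, Pruhs and Tran \cite{APT}, who proved an $\Omega(n\log n)$ bound for randomized connected proportional protocols. Shah \cite{Shah} removed their restrictions on query points and endpoints. Both of these randomized bounds are stated for protocols that never err, give every player her full share, and give every player one interval.

\subsection{Our Results and Organization of the Paper}
We relax all three assumptions at once, and we match the resulting bound.
\begin{itemize}
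\item For $1/n\le\delta\le1/2$, a randomized protocol needs $\Omega(n\log(1/\delta))$ expected queries merely to give, with constant probability, at least $(1-\delta)n$ players one interval each of value at least $(1-\delta)/n$ (Theorem~\ref{thm:lower}).
\item For $0<\epsilon\le1/2$, there is a randomized protocol with $O(n\log(1/\epsilon))$ expected queries that always gives every player one interval of value at least $(1-\epsilon)/n$ (Theorem~\ref{thm:upper}).
\end{itemize}
Taking $\delta=1/n$ recovers the bound of \cite{APT}. For connected divisions, that $\Omega(n\log n)$ bound survives a relative loss of $\epsilon$ precisely when $\epsilon\le n^{-\Omega(1)}$. For fixed $\epsilon>0$ the complexity is linear, which no deterministic protocol achieves \cite{EP11}.

The lower bound also says something new about exact proportionality. With $n+n^{0.99}$ intervals it still needs $\Omega(n\log n)$ queries, and with $n+o(n)$ intervals it needs $\omega(n)$ queries. So the $O(n)$ intervals in \cite{Shah} cannot be reduced to $n+o(n)$. We do not prove a matching upper bound for exact proportionality with $(1+\delta)n$ intervals.

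Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} introduces new hard instances and proves the lower bound. Section~\ref{sec:upper} gives the protocol. Parameter names are local to each section.

\section{The Relaxed Cake Cutting Model}\label{sec:model}

\subsection{The Robertson-Webb Model \cite{RW,WS}}
There are two queries, each of unit cost.
\begin{itemize}
\item Cut$(p,\alpha)$ returns the least $x$ with $\mu_p([0,x])=\alpha$.
\item Eval$(p,x)$ returns $\mu_p([0,x])$.
\end{itemize}
Players answer truthfully, computation is free, and a randomized protocol may draw uniform real numbers. Each piece is a finite union of intervals.

\subsection{The Relaxed Fairness Condition}
A player is \emph{$\delta$-satisfied} if her piece is a single interval worth at least $(1-\delta)/n$ to her. A division is \emph{$\delta$-acceptable} if at least $(1-\delta)n$ players are $\delta$-satisfied. In particular, a division that gives everyone value at least $(1-\delta)/n>0$ using at most $(1+\delta)n$ intervals is $\delta$-acceptable, since at most $\delta n$ players hold more than one interval.

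\subsection{Discussion of Models}
In \cite{WS,APT}, evaluation points and interior endpoints of pieces must come from earlier cuts. Our protocol obeys this rule and allocates the whole cake. Our lower bound assumes neither. It also applies to queries with an arbitrary left endpoint, each of which can be simulated by two of the queries above. Throughout, $x_+=\max\{x,0\}$.

\section{The Lower Bound Construction}\label{sec:lower}

\subsection{The Hidden Spike Instances}
Each player will have a uniform background and one narrow spike. The background is too poor to satisfy enough players, and a spike saves room only when another player has a spike in the same place.

Let $n$ be large and $n^{-1/3}\le\delta\le10^{-3}$. Put
\[
k=\Big\lfloor\frac1{50\delta}\Big\rfloor,\qquad d=\Big\lceil\frac{4\delta n}{k}\Big\rceil,\qquad S=n-kd,\qquad \beta=6\delta .
\]
Then $k\ge20$, $d\ge n^{1/3}$ and $4\delta n\le kd\le5\delta n$. Split \emph{slots} $1,\dots,n$ into $k$ consecutive \emph{windows} of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. In each window, group the first $2d$ slots into $d$ consecutive pairs. A \emph{site} is a pair or an unpaired slot. Number the sites $1,\dots,S$ in order, and give site $z$ the interval
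\[
I_z=\Big[\frac z{S+1},\ \frac z{S+1}+\frac1{S(S+1)}\Big].
\]
An instance is a bijection from players to slots. If $p$'s slot belongs to site $z(p)$, then $\mu_p$ spreads mass $1-\beta$ uniformly on $[0,1]$ and mass $\beta$ uniformly on $I_{z(p)}$. Let $\mathcal D$ be the uniform distribution on these instances.

Call $p$ \emph{special} if her slot is paired. Call her \emph{on target} if her piece is an interval that overlaps $I_{z(p)}$, meaning that they intersect in positive length.

\begin{lemma}\label{lem:target}
In a $\delta$-acceptable division, at least $3kd/2$ special players are on target.
\end{lemma}
\begin{proof}
Charge each $\delta$-satisfied player who is on target to her own site. Any other $\delta$-satisfied player has an interval of length at least $(1-\delta)/((1-\beta)n)$. This is at least $1/S$, because $(1-\delta)S\ge(1-6\delta)n$. An interval of length $1/S=\frac1{S+1}+\frac1{S(S+1)}$ contains some $I_z$. Charge her to that site, which is then charged by nobody else.

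So a site is charged twice only if it is a pair with both players on target. The number of such pairs is at least $(1-\delta)n-S=kd-\delta n\ge3kd/4$.
\end{proof}

As in \cite{WS,APT}, we reduce queries to three-way comparisons. The \emph{comparison} $(p,i)$ tells whether $p$'s window is before, equal to, or after window $i$. In the case of equality it also reveals her slot, and we say that $p$ is \emph{identified}.

\begin{lemma}\label{lem:sim}
On these instances, every query can be answered with at most two comparisons.
\end{lemma}
\begin{proof}
Cut the cake just before the first site interval of each of the windows $2,\dots,k$. This gives one segment per window, of length at least $(\lfloor n/k\rfloor-d)/n\ge1/(2k)\ge25\delta$.

For Eval$(p,x)$, compare $p$ with the window whose segment contains $x$. Either we learn $\mu_p$, or we learn on which side of $x$ her whole spike lies. Both determine the answer.

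The answer to Cut$(p,\alpha)$ lies between $x_1=(\alpha-\beta)/(1-\beta)$ and $x_2=\alpha/(1-\beta)$. Since $x_2-x_1<7\delta$, this range meets at most two segments, and they are adjacent. Compare $p$ with their windows. If she is not identified, her spike lies on a known side of the range. The answer is $x_1$ if it is on the left and $x_2$ if it is on the right.
\end{proof}

\subsection{Decision Tree Argument}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For $1/n\le\delta\le1/2$, there is a distribution of instances on which every protocol making at most $cn\log(1/\delta)$ queries finds a $\delta$-acceptable division with probability $O(n^{-1/3})$. Hence a randomized protocol that finds one with at least a fixed positive probability on every instance makes $\Omega(n\log(1/\delta))$ expected queries on some instance.
\end{theorem}

We show that a fast protocol identifies few players, and that a protocol which identifies few players misses many special ones. Keep the parameters above, and fix a deterministic protocol that uses comparisons.

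It is convenient to generate $\mathcal D$ by an adversary. The adversary assigns players to windows uniformly, subject to the window sizes. Independently, it puts the slots of each window in a uniformly random order. A newly identified player takes the first unused slot in her window's order. When the protocol stops, the other players do the same in order of index. The resulting instance determines all of these choices, as one sees by replaying the protocol. The choices and the instances are equal in number, so the instance has distribution $\mathcal D$.

\begin{lemma}\label{lem:few}
Let $h=\lceil n/100\rceil$. A protocol making at most $Q\le\frac h2\log_3\frac k2$ comparisons identifies $h$ or more players with probability at most $10^{-h/2}$.
\end{lemma}
\begin{proof}
Fix the orders of the slots. The run is then determined by the three-way outcomes, so the decision tree has at most $3^Q$ leaves. A leaf that identifies $h$ players prescribes their windows. It is therefore reached with probability at most $(\lceil n/k\rceil/(n-h))^h\le(2/k)^h$. The total is at most $(2/k)^{h/2}$.
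\end{proof}

\begin{lemma}\label{lem:miss}
The probability that the protocol identifies fewer than $h$ players and outputs a $\delta$-acceptable division is $O(1/d)$.
\end{lemma}
\begin{proof}
Let $w=\lfloor n/(10k)\rfloor$, and call a window \emph{exposed} if more than $w$ of its players are identified. We count the special players on target in three groups.

First, if fewer than $h$ players are identified, at most $k/10$ windows are exposed. They contain at most $kd/5$ special players.

Second, consider identified special players in unexposed windows. Their number is at most the number $X$ of paired slots among the first $w$ positions of the $k$ orders. This is a sum of independent hypergeometric variables, so $\operatorname{Var}X\le\E X\le kd/4$. By Chebyshev's inequality, $X\le kd/2$ except with probability $4/(kd)$.

Third, consider unidentified players in unexposed windows. Condition on the window assignment and on the run. The slot of such a player is uniform among at least $n/(2k)$ slots, so any given site is hers with probability at most $4k/n$. The single-interval pieces and the site intervals are two families of at most $n$ intervals, each with disjoint interiors. They form at most $2n$ overlapping pairs. So at most $8k$ of these players are on target in expectation, and at most $kd/2$ except with probability $16/d$.

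Since $kd/5+kd/2+kd/2<3kd/2$, Lemma~\ref{lem:target} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take $n$ large. For the first claim we may fix the protocol's random choices. If $n^{-1/3}\le\delta\le10^{-3}$, the claim follows from Lemmas~\ref{lem:sim}, \ref{lem:few} and \ref{lem:miss}, since $\log(k/2)=\Omega(\log(1/\delta))$. If $\delta<n^{-1/3}$, replace it by $n^{-1/3}$. This makes the task easier and reduces $\log(1/\delta)$ by a factor of at most $3$.

If $\delta>10^{-3}$, it suffices to treat protocols with at most $n/4$ queries. Split the cake into $n$ equal cells, and make each $\mu_p$ uniform on an independent random cell. An interval of length $\ell$ overlaps an unqueried player's cell with probability at most $\ell+2/n$. So at most $3$ unqueried players are $\delta$-satisfied in expectation. Success requires $n/4$ of them, and has probability at most $12/n$.

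For the second claim, stop the protocol after $cn\log(1/\delta)$ queries. By the first claim, a protocol with success probability $p_0$ is cut short with probability at least $p_0-O(n^{-1/3})$.
\end{proof}

\section{The Upper Bound Construction}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For $0<\epsilon\le1/2$, there is a randomized protocol that always $\epsilon$-satisfies every player and makes $O(n\log(1/\epsilon))$ expected queries on every instance.
\end{theorem}

We use the Even-Paz protocol \cite{EvP} in the following form: with $O(t\log t)$ queries, $t$ players can divide an interval into subintervals so that each receives at least $1/t$ of her value of it. Our task is to place the players in small blocks of cake on which this can be run.

Several ingredients have earlier sources. Cuts at random values appear in \cite{EP06}. Shah \cite{Shah} forms blocks by sampling the average measure and lets players suggest blocks sampled from their own measures. His random reference player is also related to the random ranks used below. Our rule for seating players is a form of deferred acceptance \cite{GS}. The analysis uses online gradient descent \cite{Zin}, and a change of measure of the kind used in adaptive data analysis \cite{DFH}.

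\subsection{Blocks and Proposals}
Fix a sufficiently small absolute constant $\eta_0>0$. By decreasing $\epsilon$ we may assume $\epsilon\le\eta_0$. We may also assume $n\ge\epsilon^{-300}$, since otherwise Even-Paz is fast enough. Put $N=n/(1-\epsilon)$ and $v_p=N\mu_p$. Each player now needs an interval of $v_p$-value $1$.

Let $\nu=\frac1n\sum_p\mu_p$ and $B=\lceil\epsilon^3n\rceil$. Asking a random player to cut at a uniform value samples a point from $\nu$. We cut the cake into $B$ \emph{blocks} at $B-1$ independent such points. The masses $\nu(b)$ are distributed as uniform spacings, so $\E\sum_b\nu(b)^2=2/(B+1)$. Thus with probability at least $1/2$,
\begin{equation}\label{eq:bal}
\sum_b\nu(b)^2\le4/B .
\end{equation}
Until the last paragraph of the proof of Theorem~\ref{thm:upper}, we fix blocks satisfying \eqref{eq:bal}.

Initially all players are unseated. Let $t(b)$ be the number of players seated in block $b$, and call $s(b)=t(b)+1$ its \emph{price}. For a union $R$ of blocks, let $s(R)=\sum_{b\subseteq R}s(b)$.

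An unseated player $p$ may \emph{propose} to a block $b$. She evaluates $b$ and is seated there. If the lowest value of $b$ among its occupants is now less than their number, one occupant with that lowest value is unseated. Prices never decrease, and by induction every occupant has $v_p(b)\ge t(b)$. So once everyone is seated, running Even-Paz in each block $\epsilon$-satisfies all players.

We measure progress by the \emph{gap} $1-s([0,1])/N$. It never increases, and it is always at least $1-(n+B)/N\ge\epsilon/2$. Also $t(b)^2\le\sum_pv_p(b)=nN\nu(b)\le2N^2/\sqrt B$, so at all times
\begin{equation}\label{eq:small}
s(b)\le3\epsilon^{74}N .
\end{equation}

Let $R$ be a union of consecutive blocks with $v_p(R)>0$. In a \emph{random proposal in $R$}, player $p$ cuts at a point sampled from $v_p$ restricted to $R$, and proposes to the block containing it. This takes $O(1)$ queries and selects $b\subseteq R$ with probability $v_p(b)/v_p(R)$. If $R=[0,1]$ we call the proposal \emph{plain}. For $0<\theta\le1$, a proposal is \emph{$\theta$-strong} if $v_p(b)\ge(1+\theta)s(b)$ just before it is made.

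\begin{lemma}\label{lem:prop}
The following hold at all times, with $s$ the current prices.
\begin{enumerate}
\item[(a)] The past proposals with $v_p(b)\ge s(b)$ were made by distinct players. At most $s(b)-1$ of them went to block $b$.
\item[(b)] Block $b$ has received at most $4s(b)/\theta$ proposals that were $\theta$-strong.
\item[(c)] If $v_p(R)\ge(1+2\theta)s(R)>0$, a random proposal by $p$ in $R$ is $\theta$-strong with probability at least $\theta/(1+2\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A player unseated from $b$ has $v_p(b)<s(b)$ at that moment and ever after. So the maker of a proposal in (a) still sits in $b$ and has not proposed since. This proves (a).

For (b), put in group $i$ the $\theta$-strong proposals made at a price in $[(1+\theta)^i,(1+\theta)^{i+1})$. Their values are at least $(1+\theta)^{i+1}$. Applying (a) just before the last one shows that the group has size at most $(1+\theta)^{i+1}$. Summing over $i\ge0$ with $(1+\theta)^i\le s(b)$ gives at most $(1+\theta)^2s(b)/\theta$.

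For (c), the blocks of $R$ with $v_p(b)<(1+\theta)s(b)$ have total value at most $(1+\theta)s(R)$.
\end{proof}

\begin{lemma}\label{lem:plain}
Fix a moment of the run, a number $\gamma\in[\epsilon^2,1]$ and an integer $Z\ge n$. With probability at least $0.99$ the following holds. If $Z$ more plain proposals are made, possibly with other proposals in between, and the gap is at least $\gamma$ after the last one, then they were made by at least $\gamma Z/2$ distinct players.
\end{lemma}
\begin{proof}
Fix positive integers $u(b)$ with sum at most $(1-\gamma)N$. Given any history, a plain proposal has $v_p(b)\ge u(b)$ with probability at least $\gamma$. By the Chernoff bound, the probability that $Z$ are made and fewer than $\gamma Z/2$ have this property is at most $e^{-\epsilon^2n/8}$. There are at most $(eN/B)^B\le e^{\epsilon^2n/16}$ vectors $u$, so with probability at least $0.99$ this happens for none of them. Now take $u$ to be the prices after the last proposal, and apply Lemma~\ref{lem:prop}(a).
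\end{proof}

The protocol begins by making plain proposals until everyone is seated or the gap is below $\eta_0$. Apply Lemma~\ref{lem:plain} repeatedly with $\gamma=\eta_0$ and $Z=\lceil3n/\eta_0\rceil$. As $\gamma Z/2>n$, this stage takes $O(n)$ expected queries. The protocol then runs \emph{phases} until everyone is seated.

\subsection{Description of a Phase}\label{sec:phase}
A phase mixes two kinds of steps. \emph{Lottery steps} direct extra proposals at a few random regions. These regions fill up with players who value them unusually highly, which pays for low occupancy elsewhere. The lottery cannot exploit value that a player has concentrated in very few regions, such as the spikes of Section~\ref{sec:lower}. \emph{Search steps} look for that value by a randomized binary search.

Let $\eta\in[\epsilon/2,\eta_0]$ be the gap at the start of the phase. Put $q=\lceil1/\eta\rceil\le\epsilon^{-2}$ and
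\[
j_0=q^8,\quad J=q^{12},\quad k=8J,\quad r=q^7,\quad M=q^{25},\quad L=N/M,\quad\theta=\sqrt\eta .
\]
Group consecutive blocks into \emph{regions}, closing a region as soon as its price reaches $L$. By \eqref{eq:small}, each region starts with price at most $2L$. There are at most $M$ regions, and we add empty ones to make exactly $M$. For a block $b$ in region $R$, define
\[
y_p(b)=v_p(b)\min\{1,\,100L/v_p(R)\},\qquad\text{so that}\qquad y_p(R):=\sum_{b\subseteq R}y_p(b)=\min\{v_p(R),100L\}.
\]
Define also a threshold, which grows with the prices:
\[
\kappa(R)=\max\{12L,\ (1+2\theta)s(R)\}.
\]
Each region draws an independent uniform \emph{rank} $j_R\in\{j_0+1,\dots,J\}$. Put
\[
W=\frac1M\sum_R\frac k{j_R},\qquad T=\lceil10^4NW\rceil .
\]
Then $8\le W\le8q^4$ and $\E W=O(\log q)$. The phase maintains a vector $\pi\in[0,N]^M$, indexed by regions and initially zero.

In each step we take the unseated player $p$ of least index. If she has already taken $r$ regular steps in this phase, she makes a plain proposal, which we call an \emph{overtime step}. Otherwise she takes a \emph{regular step}. It is a search step with probability $1/W$ and a lottery step otherwise.

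\begin{itemize}
\item \textbf{Lottery step.} Choose region $R$ with probability $k/(j_RMW)$. With probability $y_p(R)/(100L)$, player $p$ makes a random proposal in $R$.

\item \textbf{Search step.} Arrange the regions, in order, as the leaves of a balanced binary tree. For a node $U$, let $e(U)=\sum_R(v_p(R)-\pi(R))$, summed over the leaves below $U$. This takes two queries to compute. If $e(\text{root})\le0$, the search \emph{fails}. Otherwise walk down from the root, choosing each child $U$ with probability proportional to $e(U)_+$. If the leaf $R$ reached has $v_p(R)>\kappa(R)$, the search \emph{succeeds} and $p$ makes a random proposal in $R$. Otherwise it fails.

In either case, update $\pi$ as follows. Write $x(R)=v_p(R)\ind[v_p(R)\le\kappa(R)]$, using the thresholds at the start of the step. Choose a uniform region $R'$, query $v_p(R')$, and set
\[
g(R)=\ind[\text{the search failed}]-M\,\ind[R=R'\text{ and }x(R)>\pi(R)] .
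\]
Replace $\pi$ by $\pi-\frac N{2\sqrt{MT}}\,g$, with each coordinate clipped to $[0,N]$.
\end{itemize}
The phase ends when everyone is seated, or after $n$ overtime steps, or after $T$ regular steps. In the last case it is \emph{complete}. A search step takes $O(\log M)$ queries and any other step takes $O(1)$. So a phase takes $O(n\log(1/\eta))$ steps and queries in expectation. Our goal is the following.

\begin{lemma}\label{lem:phase}
With probability at least $1/2$, the phase ends with everyone seated or with gap below $\eta^{5/4}$.
\end{lemma}

In proving this we condition on the state at the start of the phase. No hidden constant in the proof depends on $\eta_0$. Let $p_\tau$ be the player in regular step $\tau$. For the analysis only, after a complete phase we draw $k$ independent \emph{witnesses} $w_1,\dots,w_k$, each equal to $p_\tau$ for a uniform $\tau\in\{1,\dots,T\}$.

An \emph{error term} is a nonnegative random variable, zero on incomplete phases, with expectation $O(\eta^2N)$. A statement holds \emph{typically} if the probability that the phase is complete and the statement is false is at most $0.01$. Unless we refer to a particular step, $s$ and $\kappa$ denote values at the end of the phase.

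Call $R$ \emph{grown} if $s(R)>4L$. A grown region gained more than half of its price during the phase, and all prices together gained at most $\eta N$. Therefore
\begin{equation}\label{eq:grown}
\sum_{R\text{ grown}}s(R)\le2\eta N .
\end{equation}

\subsection{The Search Argument}
Only $O(N)$ searches can succeed in expectation. We deduce that the witnesses have a lot of value below the thresholds. For $z\ge0$ let
\[
\Psi_R(z)=z+\frac2k\sum_{i=1}^k\big(\min\{v_{w_i}(R),\kappa(R)\}-z\big)_+ .
\]

\begin{lemma}\label{lem:search}
There is an error term $\Delta_1$ such that, typically, $N\le\sum_R\Psi_R(z_R)+\Delta_1$ for all nonnegative vectors $z$ simultaneously.
\end{lemma}
\begin{proof}
Condition on the ranks. Let $\pi_\tau$ and $x_\tau$ be the vectors $\pi$ and $x$ at the start of regular step $\tau$, whatever its kind. Let $f_\tau$ be the conditional probability that a search at this step would fail.

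\emph{Few searches succeed.} We apply parts (b) and (c) of Lemma~\ref{lem:prop}. A success in a region of current price at most $4L$ yields a $1$-strong proposal with probability at least $1/3$. There are at most $4N$ such proposals. Any other success is in a grown region, and yields a $\theta$-strong proposal with probability at least $\theta/2$. By \eqref{eq:grown}, grown regions receive at most $8\eta N/\theta$ of those. So the expected number of successes is at most $12N+16\eta N/\theta^2=28N$. This expectation equals $\E\sum_\tau(1-f_\tau)/W$. Since $T\ge10^4NW$, Markov's inequality shows that typically $\bar f:=\frac1T\sum_\tau f_\tau\ge1/2$.

\emph{A loss function.} Define the convex function
\[
\ell_\tau(z)=f_\tau\sum_Rz_R+\sum_R(x_\tau(R)-z_R)_+ .
\]
We claim that $\ell_\tau(\pi_\tau)\ge f_\tau N$. This is clear if $e(\text{root})=N-\sum_R\pi_\tau(R)\le0$. Otherwise the walk moves from $U$ to a child $U'$ with probability at most $e(U')_+/e(U)$. It therefore reaches leaf $R$ with probability at most $e(R)_+/e(\text{root})$. Summing over the leaves at which it fails gives $f_\tau\,e(\text{root})\le\sum_R(x_\tau(R)-\pi_\tau(R))_+$, which is the claim.

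\emph{Regret.} Let $\hat g_\tau=Wg$ in a search step and $\hat g_\tau=0$ in a lottery step. Its conditional mean $\nabla_\tau$ is a subgradient of $\ell_\tau$ at $\pi_\tau$, and $\|\hat g_\tau\|_2\le G:=2MW$. The box $[0,N]^M$ has diameter $D=N\sqrt M$. Our update is projected gradient descent along $\hat g_\tau$ with step size $\lambda=D/(G\sqrt T)$. The standard bound \cite{Zin}, obtained by telescoping $\|\pi_\tau-z\|_2^2$, states that every $z$ in the box satisfies
\[
\sum_\tau\langle\hat g_\tau,\pi_\tau-z\rangle\le\frac{D^2}{2\lambda}+\frac{\lambda G^2T}2=DG\sqrt T .
\]
With $\xi_\tau=\nabla_\tau-\hat g_\tau$, convexity gives
\[
\sum_\tau\big(\ell_\tau(\pi_\tau)-\ell_\tau(z)\big)\le DG\sqrt T+\Big|\sum_\tau\langle\xi_\tau,\pi_\tau\rangle\Big|+D\Big\|\sum_\tau\xi_\tau\Big\|_2=:T\Delta .
\]
The $\xi_\tau$, taken to be zero after the phase ends, are martingale differences with $\E\|\xi_\tau\|_2^2\le G^2$. Hence $\E\Delta\le3DG/\sqrt T\le48q^{42}N/\sqrt n\le\eta^2N$. We have shown $\bar fN\le\frac1T\sum_\tau\ell_\tau(z)+\Delta$. Thresholds only grow, so $x_\tau(R)\le\min\{v_{p_\tau}(R),\kappa(R)\}$. Dividing by $\bar f\ge1/2$,
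\[
N\le\sum_R\Big[z_R+\frac2T\sum_\tau\big(\min\{v_{p_\tau}(R),\kappa(R)\}-z_R\big)_+\Big]+2\Delta .
\]
This also holds trivially if some $z_R>N$.

\emph{Passing to witnesses.} For any variable $X$, we have $\E(X-z)_+=\int_z^\infty\Pr[X>a]\,da$. For each $a\in[0,\kappa(R)]$, the witnesses estimate the relevant tail probability with expected error at most $1/\sqrt k$. So replacing steps by witnesses changes the right side, uniformly in $z$, by an amount of expectation at most $2\sum_R\kappa(R)/\sqrt k\le28N/\sqrt k$. This is an error term.
\end{proof}

\subsection{The Lottery Argument}
We next bound the final prices from below. For each block, sort the witnesses' values $y_{w_i}(b)$ as $y_{(1)}(b)\ge\dots\ge y_{(k)}(b)$. For a region $R$, define
\[
Q_i=\sum_{b\subseteq R}y_{(i)}(b),\qquad S_j=Q_1+\dots+Q_j,\qquad\Phi_R(j)=\max\Big\{Q_j,\frac{S_j}{2j}\Big\},
\]
\[
\Pi_R=\Phi_R(J),\qquad E_R=\frac1k\sum_{i=1}^k\big(y_{w_i}(R)-\Pi_R\big)_+ .
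\]
The function $\Phi_R$ is nonincreasing, and $S_k=\sum_iy_{w_i}(R)\le100kL$. We show that a region of rank $j$ nearly attains price $\Phi_R(j)$. We then show that a random rank raises this above the baseline $\Pi_R$ by about $4E_R$ or more on average.

\begin{lemma}\label{lem:fill}
$\Delta_2=\sum_R(\Phi_R(j_R)-s(R))_+$ is an error term.
\end{lemma}
\begin{proof}
Condition on the ranks. Fix $b\subseteq R$ and write $j=j_R$. For $a>0$ let
\[
G_b(a)=\frac1T\sum_\tau y_{p_\tau}(b)\,\ind[y_{p_\tau}(b)\ge a].
\]
A regular step of $p$ is a lottery proposal to $b$ with probability at least
\[
\frac12\cdot\frac k{jMW}\cdot\frac{y_p(b)}{100L}\ \ge\ \frac{50k\,y_p(b)}{jT}.
\]
For an integer $a\ge1$, let $X_a$ count this phase's lottery proposals to $b$ with $y_p(b)\ge a$. Let $\Lambda_a$ be the sum over regular steps of the conditional probability of such a proposal. Thus $\Lambda_a\ge50(k/j)G_b(a)$. An indicator $I$ of mean $\alpha$ has $\E e^{-I}\le e^{-\alpha/2}$, so $\E e^{\Lambda_a/2-X_a}\le1$. By Lemma~\ref{lem:prop}(a), $X_a\le a$ when $a=s(b)$. Summing over the possible values of $s(b)$,
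\[
\E\,e^{\Lambda_{s(b)}/2-2s(b)}\le\sum_{a\ge1}e^{-a}\le1 .
\]
Put $s'(b)=\max\{s(b),\Lambda_{s(b)}/4\}$. It follows that $\E[s'(b)-s(b)]\le1$, and
\begin{equation}\label{eq:tail}
G_b(s'(b))\le G_b(s(b))\le\frac j{4k}\,s'(b).
\end{equation}
Since $B=O(\eta^2N)$, it suffices to prove the lemma with $s'(R)=\sum_{b\subseteq R}s'(b)$ in place of $s(R)$. Condition on a complete phase, so that only the witnesses are random. We treat the two terms in $\Phi_R(j)$ separately.

By \eqref{eq:tail}, a witness has $y(b)\ge s'(b)$ with probability at most $j/(4k)$. Moreover,
\[
(y_{(j)}(b)-s'(b))_+\le\frac1j\sum_iy_{w_i}(b)\,\ind[\,y_{w_{i'}}(b)\ge s'(b)\text{ for at least $j-1$ indices }i'\ne i\,].
\]
The indicator is independent of $w_i$, and has mean $e^{-\Omega(j)}$ by the Chernoff bound. Summing over $b$ gives $\E(Q_j-s'(R))_+\le100L(k/j)e^{-\Omega(j)}=O(\eta^2L)$.

Next, $S_j\le js'(R)+\sum_iY_i$, where $Y_i=\sum_{b\subseteq R}(y_{w_i}(b)-s'(b))_+$. The $Y_i$ are independent and lie in $[0,100L]$. By \eqref{eq:tail} their sum has mean at most $js'(R)/4$, and its standard deviation is at most $100L\sqrt k$. So $\E(S_j/(2j)-s'(R))_+\le100L\sqrt k/j_0=O(\eta^2L)$. Summing over the $M$ regions completes the proof.
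\end{proof}

\begin{lemma}\label{lem:gain}
For every fixed tuple of witnesses and every region $R$,
\[
\frac1{J-j_0}\sum_{j=j_0+1}^J\big(\Phi_R(j)-\Pi_R\big)\ge4E_R-O(\eta^2L).
\]
\end{lemma}
\begin{proof}
Assume $Q_1>0$, as otherwise everything vanishes. With sums over $j_0<j\le J$,
\[
\sum_j\Phi_R(j)=S_J-S_{j_0}+\sum_jS_j\Big(\frac1{2j}-\frac{Q_j}{S_j}\Big)_+ .
\]
We have $S_j\ge S_{j_0}$, $\sum_j1/j\ge\ln(q^4)-1$ and $Q_j/S_j\le\ln(S_j/S_{j-1})$. So the last sum is nonnegative and is at least $S_{j_0}\big(\ln(q^2S_{j_0}/S_J)-\frac12\big)$. This is at least $S_{j_0}$ unless $S_{j_0}<5S_J/q^2$. In both cases $\sum_j\Phi_R(j)\ge(1-5/q^2)S_J$. Writing $a=S_J/J\le800L$, the average of $\Phi_R(j)$ is thus at least $a-O(\eta^2L)$.

Since $Q_J\le a$ and $\Pi_R=\max\{Q_J,a/2\}$, we have $a-\Pi_R\ge(a-Q_J)/2$. Since $\Pi_R\ge Q_J$,
\[
kE_R\le\sum_i\sum_{b\subseteq R}\big(y_{w_i}(b)-y_{(J)}(b)\big)_+=J(a-Q_J).
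\]
As $k=8J$, this gives $4E_R\le(a-Q_J)/2\le a-\Pi_R$.
\end{proof}

The witnesses depend on the ranks, so Lemma~\ref{lem:gain} cannot be applied to them directly. The limit of $r$ regular steps per player keeps this dependence weak. Call $R$ \emph{low} if $\Pi_R<12L$.

\begin{lemma}\label{lem:rep}
Typically, $\sum_{R\text{ low}}\big(\Phi_R(j_R)-\Pi_R-4E_R\big)\ge-O(\eta^2N)$.
\end{lemma}
\begin{proof}
Fix a tuple of $k$ players. It determines $\Phi_R$, $\Pi_R$, $E_R$ and the low regions, with no reference to the ranks. The variables $\Phi_R(j_R)$ are then independent and lie in $[0,S_k/j_0]\subseteq[0,800q^4L]$. Say that the ranks are \emph{bad} for the tuple if $\sum_{R\text{ low}}\Phi_R(j_R)$ falls more than $N/q^2$ below its mean. By Hoeffding's inequality this has probability $e^{-\Omega(M/q^{12})}=e^{-\Omega(q^{13})}$. If the ranks are not bad, Lemma~\ref{lem:gain} gives the stated inequality for the tuple.

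Given the ranks and any complete run, the witnesses equal a given tuple with probability at most $(r/T)^k\le(r/n)^k$. There are $n^k$ tuples. So the probability that the phase is complete and the ranks are bad for the witnesses is at most $r^ke^{-\Omega(q^{13})}$. Since $k\ln r=56q^{12}\ln q$, this is below $0.01$ when $\eta_0$ is small.
\end{proof}

\subsection{Completing the Argument}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
At most $T/r=O(n/q^3)<\eta^{5/4}n/2$ players take overtime steps. Apply Lemma~\ref{lem:plain} with $\gamma=\eta^{5/4}$ and $Z=n$. The probability that the phase ends through overtime with gap at least $\eta^{5/4}$ is at most $0.01$.

Now consider a complete phase in which the conclusions of Lemmas~\ref{lem:search} and \ref{lem:rep} hold. Put $\sigma_R=\max\{s(R),\Phi_R(j_R)\}$. Then $\sigma_R\ge\Pi_R$ and $\sum_R\sigma_R=s([0,1])+\Delta_2$. Put $\rho_R=2\theta s(R)$ if $R$ is grown, and $\rho_R=0$ otherwise. By the definition of $\kappa$ and by \eqref{eq:grown},
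\[
\kappa(R)\le\max\{12L,\sigma_R\}+\rho_R,\qquad\sum_R\rho_R\le4\eta^{3/2}N .
\]

If $R$ is not low, choose $z_R=\kappa(R)$. As $\sigma_R\ge12L$, we get $\Psi_R(z_R)=\kappa(R)\le\sigma_R+\rho_R$.

If $R$ is low, choose $z_R=\Pi_R$. The mean of $y_{w_i}(R)$ is $S_k/k\le S_J/J\le2\Pi_R<24L$. So at most a quarter of the witnesses have $v_{w_i}(R)>100L$. The summand of such a witness in $\Psi_R$ is at most $(y_{w_i}(R)-\Pi_R)_++(\sigma_R-\Pi_R)+\rho_R$, because $y_{w_i}(R)\ge12L$. The summand of any other witness is at most $(y_{w_i}(R)-\Pi_R)_+$. Hence
\[
\Psi_R(z_R)\le\Pi_R+2E_R+\tfrac12(\sigma_R-\Pi_R)+\rho_R=\sigma_R+\rho_R-\tfrac12(\sigma_R-\Pi_R-4E_R).
\]

Insert these bounds in Lemma~\ref{lem:search}. Using $\sigma_R\ge\Phi_R(j_R)$ and Lemma~\ref{lem:rep},
\[
N\le s([0,1])+4\eta^{3/2}N+\Delta_1+\Delta_2+O(\eta^2N).
\]
By Markov's inequality, for small $\eta_0$ the last three terms typically total at most $\eta^{3/2}N$. The gap is then at most $5\eta^{3/2}<\eta^{5/4}$. The exceptional events have total probability at most $0.04$.
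\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta_i=\eta_0^{(5/4)^i}$. By Lemma~\ref{lem:phase}, in expectation at most two phases start with gap in $(\eta_{i+1},\eta_i]$. Each has conditional expected cost $O(n\log(1/\eta_i))$. Only indices with $\eta_i\ge\epsilon/2$ occur, and these costs grow geometrically. So everyone is seated after $O(n\log(1/\epsilon))$ expected steps and queries.

We now run Even-Paz in each occupied block, and attach unoccupied stretches of cake to neighbouring pieces. It remains to show that $\E\sum_bt(b)\ln t(b)=O(n\log(1/\epsilon))$.

For the analysis, give each player $p$ an infinite list of independent samples from $\mu_p$. Realize a random proposal in $R$ by reading new entries until one falls in $R$. This does not change the distribution of the run, and reads $N/v_p(R)$ entries on average. A plain proposal reads one entry. A search step proposes only if $v_p(R)>L$, and a lottery step proposes with probability at most $v_p(R)/L$. So every step reads at most $M\le\epsilon^{-50}$ entries in expectation. Let $i_p$ be the index of the entry that gave $p$ her final seat. Then $\E\sum_pi_p\le n\epsilon^{-O(1)}$, and Jensen's inequality gives $\E\sum_p\ln i_p=O(n\log(1/\epsilon))$.

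Give the $i$-th entry of every list weight $i^{-2}$, and let $Z_b$ be the total weight of all entries in $b$, read or not. By independence, $\operatorname{Var}Z_b\le\E Z_b\le2n\nu(b)$. By \eqref{eq:bal}, $\E\sum_bZ_b^2\le16n^2/B+2n\le18n\epsilon^{-3}$. For a block with $t\ge1$ occupants, the inequality of arithmetic and geometric means gives $(Z_b/t)^t\ge\prod_{p\text{ in }b}i_p^{-2}$. Squaring, taking logarithms and using $\ln x\le x$,
\[
t\ln t\le t\ln\frac{Z_b^2}t+4\sum_{p\text{ in }b}\ln i_p\le3t\ln\frac1\epsilon+\epsilon^3Z_b^2+4\sum_{p\text{ in }b}\ln i_p .
\]
Summing over blocks and taking expectations gives the required bound.

Thus, given \eqref{eq:bal}, the whole procedure takes at most $Cn\log(1/\epsilon)$ expected queries for an absolute constant $C$. To remove the conditioning, restart with new blocks whenever an attempt uses twice this many queries or violates \eqref{eq:small}. Each attempt finishes with probability at least $1/4$, and a finished attempt $\epsilon$-satisfies every player.
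\end{proof}

\begin{corollary}
For $0\le\epsilon\le1/2$, the optimal worst-case expected number of queries for giving every player one interval worth at least $(1-\epsilon)/n$ is $\Theta(n\log\min\{n,1/\epsilon\})$, where $1/0=\infty$. This holds both for protocols that never err and for protocols that succeed with a fixed positive probability.
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with $\delta=\max\{\epsilon,1/n\}$. For the upper bound, use Theorem~\ref{thm:upper} if $\epsilon\ge1/n$, and Even-Paz otherwise.
\end{proof}

\end{document}
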